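\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Consistency of neural networks for geospatial data\\ by counting half-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NN-GLS estimates the mean of a Gaussian process by fitting a neural network with a generalized least squares loss. Zhan and Datta derived its consistency from a uniform law of large numbers, using Orlicz norms, chaining and a covering bound for networks. We give a short proof that needs none of these. At the observed covariates, a sigmoid unit is a telescoping sum of half-space indicators. There are only polynomially many such indicators, so the error is controlled by the maximum of finitely many Gaussian variables, whose dependence is irrelevant. The proof covers every activation of bounded variation, places no restriction on the width or the inner weights, and gives an explicit bound on the mean squared error. The same two elementary lemmas yield the convergence rate of Zhan and Datta, with better dependence on the working covariance. For arbitrary bounded Lipschitz activations, which their statement also admits, we show that consistency can fail, and we prove it under a growth condition on the inner weights.
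\end{abstract}

\noindent{\it Keywords:} consistency, generalized least squares, geostatistics, half-spaces, neural networks.

\section{Introduction}

A geostatistical regression model has two parts: a mean, which describes the effect of the covariates, and a Gaussian process, which describes the remaining spatial variation. The {\em NN-GLS} method of \citet{zd} takes the mean to be a neural network and accounts for the spatial process through a {\em generalized least squares (GLS)} loss. Their main result, Theorem~2 of that paper, says that the fitted network is consistent for every continuous mean function, however irregular the sampling design.

Their proof adapts the theory of \citet{shen} for independent errors. It establishes a law of large numbers for a quadratic form, computes the Orlicz norm of the increments of a process indexed by networks, applies a chaining theorem, imports a covering bound for the network class, and estimates an entropy integral. This gives uniform convergence of the loss, which a further argument converts into convergence of the minimizer.

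We replace this chain by one identity. When the observations are sorted by their input to a hidden unit, the output of that unit telescopes into half-space indicators. A network can therefore correlate with the noise only as well as a single half-space can, up to a multiple of the sum of its absolute outer weights. No net or discretization is needed. The two supporting lemmas take a few lines each and are proved here. The only result we import is the universal approximation theorem, on which the original proof also relies. The ingredients are classical, and the closest earlier analyses are those of \citet{mm} and \citet{lgd} for independent data. Section~\ref{sec:review} gives the attributions.

One qualification is unavoidable. Zhan and Datta introduce their networks with the sigmoid, but their formal assumption admits any bounded Lipschitz activation. In that generality the theorem is false (Proposition~\ref{prop:cos}). We prove it with no added hypothesis for the sigmoid and all other activations of bounded variation, and under a growth condition on the inner weights for the remaining ones.

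Section~\ref{sec:prelim} recalls the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The spatial model and the GLS loss}

At each of $n$ locations we observe a covariate $X_i\in\R^d$ and a response
\[
Y_i=f_0(X_i)+\eps_i,\qquad \eps=(\eps_1,\dots,\eps_n)^\top\sim N(0,\Sigma).
\]
We use the same symbol for a function $f$ and the vector $(f(X_1),\dots,f(X_n))^\top$. Given a deterministic symmetric {\em working precision matrix} $Q$, the GLS loss is
\[
\mathcal L_n(f)=\frac1n\,(Y-f)^\top Q\,(Y-f).
\]

\subsection{Neural networks}\label{sec:nn}

A {\em unit} with activation $\sigma$ is a function $x\mapsto\sigma(\gamma^\top x+\gamma_0)$. A {\em network} of width $r$ is a function
\begin{equation}\label{eq:net}
f(x)=\alpha_0+\sum_{j=1}^{r}\alpha_j\,\sigma(\gamma_j^\top x+\gamma_{0,j}).
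\end{equation}
We use the universal approximation theorem in the form of \citet[Theorem~2]{hornik}: {\em if $\sigma$ is continuous, bounded and nonconstant, then the networks \eqref{eq:net}, with all widths and weights allowed, are uniformly dense in $C(\cX)$ for every compact $\cX\subset\R^d$.}

\section{Theory}\label{sec:theory}

\subsection{Notation and assumptions}

Write $\|u\|_n^2=n^{-1}\sum_i u_i^2$ for $u\in\R^n$. The assumptions are those of \citet{zd}, and we keep their numbering of assumptions and theorems. The constants $\Psi_{low},\Psi_{high},\Lambda_{low},\Lambda_{high}$ are positive and do not depend on $n$.

\begin{assumption}[Data]\label{a1}
The $X_i$ are fixed points of a compact set $\cX\subset\R^d$, the function $f_0$ is continuous on $\cX$, and the eigenvalues of $\Sigma$ lie in $[\Psi_{low},\Psi_{high}]$.
\end{assumption}

\begin{assumption}[Network class]\label{a2}
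The activation $\sigma$ is nonconstant and Lipschitz, with $|\sigma|\le r_b$. The class $\cF_n$ consists of the networks \eqref{eq:net} of width $r_n$ with
\[
\sum_{j=0}^{r_n}|\alpha_j|\le V_n,\qquad \max_{1\le j\le r_n}\big(\|\gamma_j\|_1+|\gamma_{0,j}|\big)\le M_n .
\]
Here $r_n,V_n,M_n\to\infty$ and
\begin{equation}\label{eq:scaling}
r_nV_n^2\log(r_nV_n)=o(n).
\end{equation}
\end{assumption}

\begin{assumption}[Working precision matrix]\label{a3}
The eigenvalues of $E=\Sigma^{1/2}Q\Sigma^{1/2}$ lie in $[\Lambda_{low},\Lambda_{high}]$.
\end{assumption}

We use the symmetric square root. The choice is immaterial, since the eigenvalues in question are those of $Q\Sigma$. Our bounds involve the approximation error and a condition number,
\[
a_n=\inf_{f\in\cF_n}\|f-f_0\|_n,\qquad
\kappa=\frac{\Lambda_{high}\Psi_{high}}{\Lambda_{low}\Psi_{low}} .
\]

\subsection{Main results}

\begin{theorem}[Existence]\label{thm:exist}
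Under Assumptions \ref{a1}--\ref{a3}, the loss $\mathcal L_n$ attains its minimum on $\cF_n$.
\end{theorem}

The NN-GLS estimator $\hat f_n$ is any minimizer. The proofs bound the errors of all minimizers by a single measurable random variable. If the choice of minimizer is not measurable, the results therefore hold with outer expectation and outer probability.

\begin{theorem}[Consistency]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, with $\sigma$ the sigmoid or any other activation of finite total variation $\mathrm{TV}(\sigma)$. Put $B=\max\{1,\,r_b+\mathrm{TV}(\sigma)\}$. Then for every $n$,
\begin{equation}\label{eq:main}
\EE\|\hat f_n-f_0\|_n^2\le\kappa\left(a_n^2+4BV_n\sqrt{\frac{\Psi_{low}(d+2)\log(n+1)}{n}}\right).
\end{equation}
The right side tends to zero. In particular, $\|\hat f_n-f_0\|_n\xrightarrow{p}0$.
\end{theorem}

Every monotone activation in Assumption~\ref{a2} qualifies. The conclusion is stronger than the original one, as the convergence is in mean square. The hypotheses can also be weakened. Neither $r_n$ nor $M_n$ appears in the second term of \eqref{eq:main}, and the proof uses \eqref{eq:scaling} only through its consequence $V_n^2\log V_n=o(n)$. The network may thus have many more units than there are observations.

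\subsection{Oscillating activations}

Assumption~\ref{a2} lets $M_n$ grow arbitrarily fast. A single oscillating unit can then follow the signs of the noise, so the condition on $\sigma$ in Theorem~\ref{thm:main} cannot simply be deleted.

\begin{proposition}\label{prop:cos}
Take $d=1$, $X_i=4^{-i}$, $f_0=0$, $\Sigma=Q=I$, $\sigma=\cos$ and $M_n=4^{n+2}$, with any $r_n,V_n\to\infty$ satisfying \eqref{eq:scaling}. Then Assumptions \ref{a1}--\ref{a3} hold, but $\|\hat f_n-f_0\|_n\ge1/20$ with probability tending to one.
\end{proposition}

\subsection{Error rates}

The last result holds for every activation in Assumption~\ref{a2} and is not needed for Theorem~\ref{thm:main}. Fix $R\ge1$ with $\cX\subset[-R,R]^d$. Let $T_n$ be the total variation of $\sigma$ on $[-RM_n,RM_n]$, an interval that contains all inputs to the units.

\begin{theorem}[Convergence rate]\label{thm:rate}
Under Assumptions \ref{a1}--\ref{a3}, for all sufficiently large $n$,
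\begin{equation}\label{eq:rate}
\EE\|\hat f_n-f_0\|_n^2\le\kappa\left(2a_n^2+C\,\frac{r_n\log(n+T_n)}{n}\right),
\end{equation}
where $C$ depends only on $d$ and $\Psi_{low}$. In particular, NN-GLS is consistent for every activation in Assumption~\ref{a2} if $r_n\log M_n=o(n)$.
\end{theorem}

The last condition has little slack: in Proposition~\ref{prop:cos}, the ratio $(r_n\log M_n)/n$ can diverge as slowly as we please. If $\sigma$ has bounded variation, or if $M_n$ grows at most polynomially, then \eqref{eq:rate} gives
\[
\|\hat f_n-f_0\|_n=O_p\left(\sqrt{\frac{\Lambda_{high}}{\Lambda_{low}}}\;\max\left\{a_n,\sqrt{\frac{r_n\log n}{n}}\right\}\right).
\]
This is Theorem~3 of \citet{zd}, with their factor $\Lambda_{high}/\Lambda_{low}$ reduced to its square root.

\section{Discussion}\label{sec:disc}

Spatial dependence causes no difficulty in this argument, because bounding a finite maximum by a sum uses only marginal distributions. The matrices $\Sigma$ and $Q$ enter through a comparison of norms and a variance bound. Zhan and Datta verify Assumptions \ref{a1} and \ref{a3} for Mat\'ern covariances and nearest-neighbor working matrices. That verification is separate from the consistency proof, and we have not revisited it. Like theirs, our results concern a global minimizer, one hidden layer and a deterministic $Q$.

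\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Brief review of earlier proofs and ideas}\label{sec:review}

The only earlier proof of the consistency of NN-GLS known to us is that of \citet{zd}. Like \citet{shen}, it combines the chaining inequality in \citet[Section~2.2]{vw} with a covering bound attributed to \citet[Theorem~14.5]{ab}. Both papers quote that bound in the supremum norm, with no dependence on $M_n$. In this form it cannot hold even for the sigmoid on $[0,1]$, because for any $N$ the units $\sigma(M(x-k/N)/2)$, $1\le k\le N$, are pairwise more than $1/2$ apart once $M$ is large. Avoiding the bound therefore also closes a gap.

Two results for independent data are closer to our argument. \citet[Section~6]{mm} prove a width-free oracle inequality for $\ell_1$-penalized networks of half-space indicators with fixed design and Gaussian noise, deriving it from a general model selection theorem. \citet{lgd} reduce the Rademacher complexity of a network to that of one unit and then place a net on the inner weights. This requires polynomial growth of those weights or a condition on the design. For spatially dependent errors, \citet{lzirw} prove an oracle inequality for sparse ReLU networks with bounded weights and the ordinary least squares loss.

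We claim none of the individual devices below as new. Step~1 is the basic inequality familiar from the Lasso \citep[Chapter~6]{bvdg}. Control by the outer weights in place of the width appears in \citet{bartlett}. Writing functions as mixtures of indicators goes back at least to \citet{dudley}, and for half-spaces and networks to \citet{barron} and \citet{kkk}. Lemma~\ref{lem:max} is standard, and Lemma~\ref{lem:count} is a crude form of Schl\"afli's count \citep[see][]{cover}. Proposition~\ref{prop:cos} adapts the classical example showing that sinusoids have infinite VC dimension \citep[see][]{vapnik}. The proof of Theorem~\ref{thm:rate} groups units by a hyperplane arrangement, as in \citet[Lemma~12]{sx}, and then uses a single net, as in \citet[Lemma~4]{sh}. Our contribution is to show that these elementary devices suffice for the NN-GLS theorems.

\section{Proofs}\label{sec:proofs}

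\subsection{Proof of existence}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
The admissible weights form a compact set, and the loss is a continuous function of the weights.
\end{proof}

For the same reason there is a deterministic $g\in\cF_n$ with $\|g-f_0\|_n=a_n$. We fix one.

\subsection{Proof of consistency}

\begin{lemma}\label{lem:max}
Let $Z_1,\dots,Z_N$ be centered Gaussian variables, arbitrarily dependent, with variances at most $s^2$, where $s>0$. Then $\EE\max_kZ_k^2\le4s^2\log(2N)$.
\end{lemma}

\begin{proof}
By Jensen's inequality,
$\exp\big(\EE\max_kZ_k^2/(4s^2)\big)\le\sum_k\EE\exp\big(Z_k^2/(4s^2)\big)\le\sqrt2\,N$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\ell_1,\dots,\ell_m$ be affine functions on $\R^p$. As $w$ ranges over $\R^p$, the set $\{k:\ell_k(w)\ge0\}$ takes at most $(m+1)^p$ values.
\end{lemma}

\begin{proof}
We use induction on $m$, the cases $m=0$ and $p=0$ being trivial. The first $m-1$ functions partition $\R^p$ into at most $m^p$ convex cells, one for each value. If $\ell_m$ splits a cell in two, then $\{\ell_m=0\}$ is a hyperplane that meets the cell. By the induction hypothesis on that hyperplane, it meets at most $m^{p-1}$ cells. The total is at most $m^p+m^{p-1}\le(m+1)^p$.
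\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Give $\R^n$ the inner product
\[
\langle u,u'\rangle=\frac{\Psi_{low}}{n\Lambda_{high}}\,u^\top Qu',
\]
with norm $\|\cdot\|$, so that $\hat f_n$ minimizes $\|Y-f\|$ over $\cF_n$. For $u=\Sigma^{1/2}v$ we have $u^\top u=v^\top\Sigma v$, $u^\top Qu=v^\top Ev$ and $\Var(\eps^\top Qu)=v^\top E^2v\le\Lambda_{high}\,u^\top Qu$. Assumptions \ref{a1} and \ref{a3} therefore give
\begin{equation}\label{eq:norms}
\kappa^{-1}\|u\|_n^2\le\|u\|^2\le\|u\|_n^2,\qquad
\Var\langle\eps,u\rangle\le\frac{\Psi_{low}}{n}\,\|u\|^2 .
\end{equation}

{\em Step 1: compare $\hat f_n$ with $g$.} Substitute $Y=f_0+\eps$ in $\|Y-\hat f_n\|^2\le\|Y-g\|^2$ and expand. Since $\|g-f_0\|\le a_n$, we get
\begin{equation}\label{eq:basic}
\|\hat f_n-f_0\|^2\le a_n^2+2\langle\eps,\hat f_n\rangle-2\langle\eps,g\rangle .
\end{equation}

{\em Step 2: telescope each unit.} Let $\cH\subset\{0,1\}^n$ consist of the vectors $(1\{\gamma^\top X_i+\gamma_0\ge0\})_{i\le n}$ with $(\gamma,\gamma_0)\in\R^{d+1}$, and put
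\[
Z=\max_{h\in\cH}|\langle\eps,h\rangle| .
\]
Consider any unit, with inputs $z_i=\gamma^\top X_i+\gamma_0$. Let $t_1<\dots<t_m$ be the distinct values of the $z_i$, and let $h_k=(1\{z_i\ge t_k\})_{i\le n}\in\cH$. Then
\[
(\sigma(z_i))_{i\le n}=\sigma(t_1)\,h_1+\sum_{k=2}^m\big(\sigma(t_k)-\sigma(t_{k-1})\big)\,h_k .
\]
The absolute values of the coefficients sum to at most $B$, so the inner product of the unit with $\eps$ is at most $BZ$ in absolute value. The same holds for the constant function $1$, which belongs to $\cH$. Summing over the outer weights gives
\begin{equation}\label{eq:hull}
\langle\eps,f\rangle\le BV_nZ\qquad\text{for all }f\in\cF_n .
\end{equation}

{\em Step 3: take expectations.} Lemma~\ref{lem:count} gives $2|\cH|\le2(n+1)^{d+1}\le(n+1)^{d+2}$. By \eqref{eq:norms}, each $\langle\eps,h\rangle$ with $h\in\cH$ has variance at most $\Psi_{low}/n$. Lemma~\ref{lem:max} then yields
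\[
\EE Z\le(\EE Z^2)^{1/2}\le2\sqrt{\Psi_{low}(d+2)\log(n+1)/n}.
\]
Insert \eqref{eq:hull} in \eqref{eq:basic} and take expectations. As $\EE\langle\eps,g\rangle=0$ and $\|\cdot\|_n^2\le\kappa\|\cdot\|^2$, this proves \eqref{eq:main}.

It remains to see that both terms of \eqref{eq:main} tend to zero. Every fixed network lies in $\cF_n$ for all large $n$, so $a_n\to0$ by universal approximation (Section~\ref{sec:nn}). Separating the cases $V_n\le n^{1/4}$ and $V_n>n^{1/4}$, we have for large $n$
\[
V_n^2\log n\le\sqrt n\log n+4V_n^2\log V_n,
\]
which is $o(n)$ by \eqref{eq:scaling}. Convergence in probability follows from Markov's inequality.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cos}}

\begin{proof}
The assumptions hold with $\cX=[0,1]$ and $E=I$. Let $b_k=1\{\eps_k<0\}$ and $\gamma=\pi\sum_{k=1}^nb_k4^k$, so that $0\le\gamma\le M_n$. Modulo $2\pi$,
\[
\gamma X_i\equiv\pi b_i+\theta_i,\qquad\text{where }\theta_i=\pi\sum_{k<i}b_k4^{k-i}\in[0,\pi/3].
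\]
Hence $\eps_i\cos(\gamma X_i)=|\eps_i|\cos\theta_i\ge|\eps_i|/2$. For large $n$ the network $f(x)=\frac14\cos(\gamma x)$ lies in $\cF_n$. Since $Y=\eps$, the law of large numbers gives
\[
\|\eps-\hat f_n\|_n^2\le\|\eps-f\|_n^2\le\|\eps\|_n^2-\frac1{4n}\sum_{i=1}^n|\eps_i|+\frac1{16}
\;\xrightarrow{p}\;\frac{17}{16}-\frac14\sqrt{\frac2\pi}<0.93^2 .
\]
As $\|\eps\|_n\xrightarrow{p}1$, we have $\|\hat f_n\|_n\ge\|\eps\|_n-\|\eps-\hat f_n\|_n\ge1/20$ with probability tending to one.
\end{proof}

\subsection{Proof of the convergence rate}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We reuse \eqref{eq:norms} and \eqref{eq:basic}, which do not involve the variation of $\sigma$. By \eqref{eq:scaling} we may assume that $n\ge2$ and $V_n+1+r_br_n\le n$. Put $\delta=n^{-2}$.

{\em Step 1: round the networks.} The variation of $\sigma$ on $[-RM_n,t]$ is continuous in $t$. For $1\le k\le K=\lfloor T_n/\delta\rfloor$, choose $t_k\le RM_n$ at which it equals $k\delta$. Call two admissible weight vectors $(\gamma,\gamma_0)$ equivalent if they satisfy the same inequalities among
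\[
\gamma^\top X_i+\gamma_0\ge t_k,\qquad 1\le i\le n,\quad 1\le k\le K.
\]
Units with equivalent weights differ by at most $\delta$ at every $X_i$. By Lemma~\ref{lem:count} there are at most $(n^3T_n+1)^{d+1}\le(n+T_n)^{4(d+1)}$ classes. Fix a representative of each.

Given $f\in\cF_n$, replace each unit by its representative, and then round each $\alpha_j$ toward zero to a multiple of $\delta$. This changes every $f(X_i)$ by at most $\delta(V_n+1+r_br_n)\le1/n$. A rounded weight has at most $2n^2V_n+1\le n^4$ possible values. The rounded networks thus form a deterministic set $\cG$ with
\[
|\cG|\le(n+T_n)^{4(d+3)r_n},
\]
and by \eqref{eq:norms} some $\tilde f\in\cG$ satisfies $\|\hat f_n-\tilde f\|\le1/n$.

{\em Step 2: bound the error.} Let $D=\|\hat f_n-f_0\|$ and
\[
W=\max_{u\in\cG}\frac{|\langle\eps,u-f_0\rangle|}{\|u-f_0\|},
\]
with $0/0=0$. The Cauchy--Schwarz inequality gives $W\le\|\eps\|$ and, on passing through $\tilde f$,
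\[
\langle\eps,\hat f_n-f_0\rangle\le W\Big(D+\frac1n\Big)+\frac{\|\eps\|}{n}\le\frac{D^2}4+W^2+\frac{2\|\eps\|}{n}.
\]
Inserting this in \eqref{eq:basic} and rearranging, we obtain
\[
D^2\le2a_n^2+4W^2+\frac{8\|\eps\|}{n}+4\langle\eps,f_0-g\rangle .
\]
The last term has mean zero, and $\EE\|\eps\|^2=\Psi_{low}\operatorname{tr}(E)/(n\Lambda_{high})\le\Psi_{low}$. By \eqref{eq:norms} and Lemma~\ref{lem:max}, $\EE W^2\le4\Psi_{low}\log(2|\cG|)/n$. Therefore
\[
\EE\|\hat f_n-f_0\|_n^2\le\kappa\left(2a_n^2+\frac{16\Psi_{low}\log(2|\cG|)+8\sqrt{\Psi_{low}}}{n}\right),
\]
and the bound on $|\cG|$ gives \eqref{eq:rate}.

For the last assertion, $a_n\to0$ as before, and $T_n=O(M_n)$ because $\sigma$ is Lipschitz. Also $r_n\log n\le\sqrt n\log n+2r_n\log r_n=o(n)$ by \eqref{eq:scaling}. So the right side of \eqref{eq:rate} tends to zero when $r_n\log M_n=o(n)$.
\end{proof}

\end{document}
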